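# The matrix-vector complexity of a long path following step

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Newton systems are solved iteratively, the natural unit of cost of an interior point method is a product with the constraint matrix or its transpose. Consider a linear program with $n$ variables, and a feasible point of a large neighborhood of the central path at which the preconditioned normal matrix has its eigenvalues in $[1,\kappa^2]$. Even if this conditioning persists, the usual analysis charges about $\sqrt n\,\kappa$ products for reducing the barrier parameter by a constant factor.

We give a deterministic algorithm that needs $O(\sqrt n\,\kappa^{3/4}\log^{5/4}n)$ products, with an inverse polynomial error in primal feasibility. We prove that every algorithm, even a randomized one, needs $\Omega(\min\{n,\sqrt n\,\kappa^{3/4}\})$ products for such a step, once $n$ and $\kappa$ exceed absolute constants. If the preconditioned constraint matrix contains an identity block, both bounds hold with $\kappa^{1/2}$ in place of $\kappa^{3/4}$.

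The upper bounds extend to monotone linear complementarity problems. In particular, from a feasible point of the neighborhood and with no conditioning assumption, $O(L)$ factorizations and $O(\sqrt nL\log n)$ solves with the factors divide the barrier parameter by $2^L$. Arithmetic is exact, and the counts exclude the auxiliary convex programs solved between products.

**Key-words:** Linear programming, linear complementarity problems, interior point methods, Krylov methods, matrix-free algorithms, oracle complexity, lower bounds.

## 1. Introduction.

Bonnans, Pola and Rébaï [1] showed that predictor corrector algorithms keep their iteration bounds when the Newton direction has a controlled error. Their motive was that an iterative solver delivers a rough direction cheaply. Later analyses of inexact methods, such as [6, 8], also bound the number of Newton steps and prescribe an accuracy for each of them.

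This approach leaves open how much work the iterative solver has to do in total. Suppose that the preconditioned normal matrices have condition number $\kappa^2$. Conjugate gradients then use about $\kappa$ matrix-vector products per system, and in large dimension a single system cannot be solved with fewer [5, 16]. A constant reduction of the barrier parameter takes about $\sqrt n$ Newton steps. Up to logarithms, the resulting estimate is $\sqrt n\,\kappa$.

We show that these two costs need not be multiplied. Up to logarithms, the cost of such a reduction for linear programs is
$$\min\{n,\ \sqrt n\,\kappa^{3/4}\},$$
with or without randomization. For basis preconditioners, such as those of [13], it is $\min\{n,\sqrt{n\kappa}\}$. Our algorithm uses only the scaling and the preconditioner of the point where the step begins. It follows that the Newton matrix can be frozen during a whole long step, while the number of solves stays within a logarithm of the classical $\sqrt n$.

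Earlier work reuses a Newton matrix in other ways. Nesterov and Nemirovsky [14] combine conjugate gradients with low rank updates. Xiong and Freund [18] rescale a first order method by a Hessian taken on the central path. Jiang, Kyng and Zöcklein [10] make a long step with one explicit matrix inverse, followed by a randomized coordinate method that reads the entries of the resulting matrix. Like them, we use the classical fact that a long step has scaled $\ell_1$ length $O(n)$.

The closest result in the matrix-vector model is that of Karmarkar, O'Carroll and Sidford [11]. They solve matrix games to accuracy $\varepsilon$ with about $\varepsilon^{-2/3}$ products, by learning the part of the matrix that obstructs progress. A long step corresponds to an accuracy of order $1/n$, for which that rate gives $n^{2/3}$ even when $\kappa=1$. To our knowledge, neither the upper nor the lower bounds below were known.

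Several of our ingredients are borrowed. The algorithm aggregates constraints [7], and keeps all of them as in totally corrective boosting [17]. Its residuals are orthogonal, as in Craig's method [4]. It freezes the coordinates whose accumulated error reaches a threshold, as in width reduction [3] and partial coloring [12]. The new point is that a Huber penalty and the Rademacher–Menshov inequality limit the number of coordinates that ever need individual treatment. The lower bound uses Gaussian conditioning in the spirit of Braverman, Hazan, Simchowitz and Woodworth [2].

These are results on oracle complexity, and we claim no improvement in running time. The algorithm stores the vectors that it computes, and it solves auxiliary convex programs exactly. The lower bounds concern one long step on a linear program, with $\kappa$ measured at its starting point.

Section 2 states the algorithm and the theorems. Section 3 proves the upper bounds, and Section 4 constructs the hard problems.

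**Conventions.** We assume $n\ge2$ and put $\ell=1+\lceil\log_2 4n\rceil$. The symbol $\|\cdot\|$ stands for the Euclidean and spectral norms. Products, quotients and inequalities between vectors are componentwise. The vector of ones is $\mathbf 1$, the coordinate vectors are $e_i$, and $D=\operatorname{diag}(d)$. We write $[z]_\rho=\min(z,\rho\mathbf 1)$, and $\Pi_V$ is the orthogonal projector on a subspace $V$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. Main results.

We consider the linear program
$$\min c^Tx;\qquad Ax=b,\quad x\ge0, \tag{LP}$$
where $A\in\mathbb R^{m\times n}$ has rank $m$, and the complementarity problem
$$xs=0,\qquad Qx+Rs=h,\qquad x,s\ge0, \tag{LCP}$$
where $Q,R\in\mathbb R^{n\times n}$. The latter is assumed monotone: $u^Tv\ge0$ whenever $Qu+Rv=0$.

The vectors $b,c,h$ are known. The constraint matrix, $A$ or $[Q\ \ R]$, is accessible only through *products*. A product multiplies one vector by this matrix or by its transpose, and all other computation is free. Since $n$ products reveal the matrix, no task needs more than $n$.

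We work in the large neighborhood
$$\mathcal N=\{(x,s,\mu):\ x,s>0,\ \mu>0,\ xs\ge\mu\mathbf 1,\ x^Ts\le4n\mu\}.$$
For (LP), a point is *$\delta$-feasible* if $s=c-A^Ty$ for a known $y$, and some solution of $A\hat x=b$ satisfies $|\hat x-x|\le\delta x$. For (LCP), it is $\delta$-feasible if some solution of $Q\hat x+R\hat s=h$ satisfies $|\hat x-x|\le\delta x$ and $|\hat s-s|\le\delta s$. Feasible means $0$-feasible. We put $\delta_0=10^{-4}/\sqrt n$.

At a point of $\mathcal N$ we use the scaling $d=\sqrt{\mu x/s}$, $\phi=\sqrt{xs/\mu}$ of [1]. Then $x/d=ds/\mu=\phi$, and
$$\phi\ge\mathbf 1,\qquad\|\phi\|^2\le4n,\qquad\|\phi\|_1\le2n. \tag{1}$$
Given a nonsingular preconditioner $P$, set
$$\begin{array}{llll}
H=PAD,&\bar h=Pb,&\omega=\phi&\text{for (LP)},\\[2pt]
H=P\,[\,QD\ \ \ \mu RD^{-1}],&\bar h=Ph,&\omega=(\phi,\phi)&\text{for (LCP)}.
\end{array}$$
The scaled equations are $Hz=\bar h$, and $\omega$ is the current point. Applying $H$ or $H^T$ takes one product and one use of the preconditioner. We make one of the following hypotheses, with a known $\kappa\ge1$.

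**(H1)** The singular values of $H$ lie in $[1,\kappa]$.

**(H2)** $\|H\|\le\kappa$, and we have a matrix $G$ with $HG=I$ and $\|G\|\le2$, such that applying $G$ or $G^T$ takes at most one product.

For (LP), (H1) says that the preconditioned normal matrix $PAD^2A^TP^T$ has its eigenvalues in $[1,\kappa^2]$. A matrix $G$ as in (H2) is available when known columns of $H$ form an identity matrix.

Under (H1), let $0<\epsilon\le1/2$. Chebyshev iteration provides a polynomial $\pi$ of degree $O(\kappa\log(1/\epsilon))$ with $|1-t\pi(t)|\le\epsilon$ on $[1,\kappa^2]$. Put $G_\epsilon=H^T\pi(HH^T)$, and let $\Pi$ be the orthogonal projector on the range of $H^T$. The singular value decomposition gives
$$\|G_\epsilon\|\le2,\qquad\|G_\epsilon H-\Pi\|\le\epsilon,\qquad \Pi G_\epsilon=G_\epsilon. \tag{2}$$
From now on $\epsilon=10^{-5}n^{-2}$, and $G=G_\epsilon$ under (H1).

Let $\tau\ge1$ be an integer bound on the number of products needed to apply $G$ or $G^T$. We take $\tau=O(\kappa\ell)$ under (H1) and $\tau=1$ under (H2). The other parameters are an integer $N$ and two numbers $T,\rho$, with
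$$N\ge\ell\sqrt{n\kappa}\;\tau^{-3/4},\qquad T=N\tau,\qquad\rho=\ell^2n/T. \tag{3}$$
For (LP) we take the smallest such $N$.

The Huber penalty with threshold $\rho$ is $\Psi_\rho(z)=\sum_i\psi_\rho(z_i)$, where
$$\psi_\rho(t)=\frac1{4\rho}\int_0^t\min(a,\rho)\,da\qquad(t\ge0).$$
For (LP), the *master problem* associated with a subspace $Y\subset\mathbb R^m$ is
$$\min_{z>0}\ \Phi(z):=\phi^Tz-\sum_i\log z_i+\Psi_\rho(z);\qquad H(z-\omega)\perp Y. \tag{4}$$
It has a unique solution $z$, with a multiplier $\lambda\in Y$ such that $\nabla\Phi(z)=H^T\lambda$. Whenever a vector is added to $Y$, we compute its image under $H^T$. Solving (4) therefore requires no further product.

**Procedure NEXT**

- Solve the master problem. While its solution has a component $z_i>\rho$ with $i\notin\mathcal I$, add $i$ to $\mathcal I$, add $He_i$ to $Y$, and solve again.
- Record the last solution $z$ as an *iterate*, with its residual $r=H(z-\omega)$. Add $r$ to $Y$.

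**Algorithm LS.** Data: $(x,s,\mu)\in\mathcal N$, the preconditioner, and a tolerance $\delta$ under (H1).

Set $Y:=\{0\}$, $\mathcal I:=\mathcal J:=\emptyset$, $a:=0$. Call NEXT once.

REPEAT

- Call NEXT $\tau$ times. These iterates form a *block* $\mathcal B$. Let $r_{\mathcal B}$ be the sum of their residuals.
- If $\|G(a+r_{\mathcal B})\|_\infty\le T/8$, *accept* the block and set $a:=a+r_{\mathcal B}$.
- Otherwise *reject* it. Choose $i$ with $|G(a+r_{\mathcal B})|_i>T/8$, add $i$ to $\mathcal J$, and add $G^Te_i$ to $Y$.

UNTIL $N$ blocks have been accepted.

Nothing is ever removed from $Y$. Let $\bar z$ be the mean of the $T$ accepted iterates, and put
$$w=\omega+\tfrac12(I-GH)(\bar z-\omega),\qquad
z^+=\begin{cases}w-G_\delta(Hw-\bar h)&\text{under (H1)},\\ w&\text{under (H2)}.\end{cases} \tag{5}$$
For (LP), with $\bar\lambda$ the mean of the corresponding multipliers, the output is
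$$x^+=dz^+,\qquad y^+=y+\tfrac\mu2P^T\bar\lambda,\qquad s^+=c-A^Ty^+.$$
For (LCP), we use the master problem of Section 3.4, split $z^+=(z',z'')$, and return $x^+=dz'$ and $s^+=\mu z''/d$.

**THEOREM 2.1.** *Consider (LP) or (LCP), and let $(x,s,\mu)\in\mathcal N$.*

*(i) Assume (H1), let the point be $\delta_0$-feasible, and let $0<\delta\le\delta_0$. A $\delta$-feasible point $(x^+,s^+,\frac34\mu)\in\mathcal N$ can be computed deterministically with*
$$O\big(\sqrt n\,\kappa^{3/4}\log^{5/4}n+\kappa\log(1/\delta)\big)$$
*products.*

*(ii) Assume (H2), and let the point be feasible. A feasible point $(x^+,s^+,\frac34\mu)\in\mathcal N$ can be computed deterministically with $O(\sqrt{n\kappa}\,\log n)$ products.*

**COROLLARY 2.2.** *Let $L\ge1$, and let a feasible point of $\mathcal N$ be given for (LP) or (LCP). A point of $\mathcal N$ with $\mu$ divided by at least $2^L$ is reached in $\lceil3L\rceil$ long steps, at the following cost.*

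*(i) Suppose that each step is given a preconditioner satisfying (H1), with the same $\kappa\le n$. Then $O(\sqrt n\,\kappa^{3/4}L\log^{5/4}n)$ products suffice, and the final point is $\delta_0$-feasible.*

*(ii) With no conditioning assumption, it suffices to form and factor one Newton matrix per step, and to make $O(\sqrt nL\log n)$ further products and solves with these matrices or their transposes. The final point is feasible.*

The next theorem shows that the powers of $n$ and $\kappa$ cannot be lowered.

**THEOREM 2.3.** *Let $n$ and $\kappa$ exceed suitable absolute constants. Consider problems (LP) with $n$ variables, $c=\mathbf 1$ and $b=A\mathbf 1$, and write $\mathrm{opt}$ for the optimal value. Suppose that a randomized algorithm makes at most $\nu$ products. Suppose also that, on every problem of a given class, it returns with probability at least $2/3$ a vector $x$ such that*
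$$x\ge0,\qquad\|Ax-b\|\le1,\qquad c^Tx\le\mathrm{opt}+0.8\,n. \tag{6}$$

*(i) For the class in which the singular values of $A$ lie in $[1,\kappa]$, we have $\nu=\Omega(\min\{n,\sqrt n\,\kappa^{3/4}\})$.*

*(ii) For the class in which $A=[I\ \ A']$ and $\|A\|\le\kappa$, we have $\nu=\Omega(\min\{n,\sqrt{n\kappa}\})$.*

One long step achieves (6). Indeed, $(\mathbf 1,\mathbf 1,1/4)$ is a feasible point of $\mathcal N$ with $y=0$, and $P=2I$ gives $H=A$. Take $\delta=\min\{\delta_0,1/(2n\kappa)\}$. After the step, the feasible vector $\hat x$ near $x^+$ has duality gap $\hat x^Ts^+\le\frac34(1+\delta)n$. Since $\mathrm{opt}\le n$, we get
$$c^Tx^+\le c^T\hat x/(1-\delta)\le\mathrm{opt}+0.8n,\qquad\|Ax^+-b\|\le\kappa\delta\|x^+\|\le1.$$
For $\kappa\le n$ the two theorems thus agree within a factor $O(\log^{5/4}n)$. For larger $\kappa$, reading the whole matrix is optimal up to a constant factor.

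## 3. Proof of the upper bounds.

### 3.1. Preliminary results.

**LEMMA 3.1.** *For $z,\tilde z\ge0$,*
$$\frac{\|[z]_\rho\|^2}{8\rho}\le\Psi_\rho(z)\le\frac{\|z\|_1}4,\qquad
\Psi_\rho(\tilde z)-\Psi_\rho(z)-\nabla\Psi_\rho(z)^T(\tilde z-z)\ge\frac{\|[\tilde z]_\rho-[z]_\rho\|^2}{8\rho}.$$

*Proof.* It suffices to consider one coordinate. The upper bound follows from $\psi_\rho'\le1/4$. The left side of the last inequality equals
$$\frac1{4\rho}\int_z^{\tilde z}\big(\min(a,\rho)-\min(z,\rho)\big)\,da.$$
The part of the interval below $\rho$ contributes the stated bound, and the rest contributes a nonnegative amount. The case $z=0$ gives the remaining inequality. □

The next lemma is the Rademacher–Menshov inequality, with its usual proof.

**LEMMA 3.2.** *Let $M\le4n$, let $v^0=0,v^1,\dots,v^M$ be vectors, and let $\beta_0=0$. If $\|v^k-v^j\|^2\le\beta_k-\beta_j$ for all $j\le k$, then*
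$$\sum_i\max_k\,(v^k_i)^2\le\ell^2\beta_M.$$

*Proof.* Extend both sequences by repeating their last terms up to the index $2^{\ell-1}$. Each $v^k$ is a sum of at most $\ell$ increments over distinct dyadic intervals. By the Cauchy–Schwarz inequality, $\max_k(v_i^k)^2$ is at most $\ell$ times the sum of the squared $i$-th components of all dyadic increments. Now sum over $i$. The intervals of a given length contribute at most $\beta_M$, and there are $\ell$ lengths. □

### 3.2. Counting the products.

The count depends on only four properties of the master problems.

- **(M1)** Their feasible sets are convex and decreasing, and their constraints include $H(z-\omega)\perp Y$.
- **(M2)** The objective $\Phi$ is differentiable, and $\Phi-\Psi_\rho$ is convex and nonnegative.
- **(M3)** Every solution satisfies $\Phi(z)\le5n$ and $\|z-\omega\|\le12n$.
- **(M4)** The solution changes at most $3n$ times.

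For (4), property (M1) is clear, and (M4) holds because $\dim Y\le n$. Since $t-\log t\ge t/2$, we have $\Phi(z)-\Psi_\rho(z)\ge\|z\|_1/2$, which gives (M2). The point $\phi$ is always feasible in (4), and $\Phi(\phi)\le4n+n/2$ by (1). Every solution therefore has $\Phi(z)\le5n$ and $\|z\|_1\le10n$, which gives (M3).

**LEMMA 3.3.** *Let $\varrho>0$ be such that $\Phi-\Psi_\varrho$ is convex and nonnegative.*

*(i) If the master solution $z$ is found before the master solution $\tilde z$, then*
$$\|[\tilde z]_\varrho-[z]_\varrho\|^2\le8\varrho\,\big(\Phi(\tilde z)-\Phi(z)\big).$$

*(ii) At most $40\ell^2n/\varrho$ indices $i$ satisfy $z_i>\varrho$ for some master solution $z$.*

*Proof.* **i.** By (M1), $\tilde z$ is feasible for the problem solved by $z$. Hence $\nabla\Phi(z)^T(\tilde z-z)\ge0$. The claim follows from Lemma 3.1 and the convexity of $\Phi-\Psi_\varrho$.

**ii.** Let $z^{(1)},\dots,z^{(M)}$ be the successive master solutions without repetitions, so that $M\le3n+1$. Put $v^k=[z^{(k)}]_\varrho$ and $\beta_k=8\varrho\,\Phi(z^{(k)})$. The hypothesis of Lemma 3.2 holds for $j\ge1$ by part **i**, and for $j=0$ by Lemma 3.1. We obtain $\sum_i\max_k(v_i^k)^2\le40\ell^2n\varrho$. Each index in question contributes $\varrho^2$ to this sum. □

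**LEMMA 3.4.** *Let $z^0,z^1,\dots$ be all the iterates, and $r^0,r^1,\dots$ their residuals. The residuals are pairwise orthogonal, and*
$$\sum_{t\ge1}\|r^t\|^2\le40\,\kappa^2n\rho.$$

*Proof.* When $z^t$ is computed, $r^t$ is orthogonal to $Y$, which contains all earlier residuals. This proves the first claim.

The space $Y$ also contains $He_i$ for each $i$ in the current set $\mathcal I$. Hence $H^Tr^t$ vanishes on $\mathcal I$. Outside $\mathcal I$, both $z^t$ and $z^{t-1}$ are at most $\rho$. Therefore
$$\|r^t\|^2=(r^t)^T(r^t-r^{t-1})=(H^Tr^t)^T\big([z^t]_\rho-[z^{t-1}]_\rho\big)\le\kappa\,\|r^t\|\,\big\|[z^t]_\rho-[z^{t-1}]_\rho\big\|.$$
Lemma 3.3 **i** gives $\|r^t\|^2\le8\kappa^2\rho\,(\Phi(z^t)-\Phi(z^{t-1}))$. Sum over $t$ and use (M3). □

**LEMMA 3.5.** *Algorithm LS stops after $O(N)$ blocks, and its calls to NEXT and its tests use $O(T)$ products. At termination,*
$$\|GH(\bar z-\omega)\|_\infty\le1/8. \tag{7}$$

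*Proof.* The inequality $\|Ga\|_\infty\le T/8$ holds throughout. At termination $a=TH(\bar z-\omega)$, which gives (7).

Once $i\in\mathcal J$, every later residual satisfies $(Gr)_i=0$. Such an index cannot cause another rejection. Thus exactly $|\mathcal J|$ blocks are rejected, and the algorithm stops.

When a block $\mathcal B$ is rejected on account of $i$, we have
$$T^2/64<2(Ga)_i^2+2\|Gr_{\mathcal B}\|^2. \tag{8}$$
The vectors $r_{\mathcal B}$ are orthogonal, so at most $n$ of them are nonzero. Apply Lemma 3.2 to the successive values of $Ga$, with $\beta_k$ equal to four times the sum of $\|r_{\mathcal B}\|^2$ over the blocks accepted so far. Summing (8) over $i\in\mathcal J$ and using Lemma 3.4, we get
$$\frac{|\mathcal J|\,T^2}{64}\le8\ell^2\sum_{\text{accepted}}\|r_{\mathcal B}\|^2+8\sum_{\text{rejected}}\|r_{\mathcal B}\|^2\le320\,\ell^2\kappa^2n\rho.$$
By (3), $\rho=\ell^2n/T$ and $T^4\ge\ell^4n^2\kappa^2\tau$. Together with Lemma 3.3 **ii**, this yields
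$$|\mathcal J|\le20480\,\frac{\ell^4\kappa^2n^2}{T^3}\le20480\,N,\qquad|\mathcal I|\le40\,T.$$
Each iterate and each element of $\mathcal I$ costs two products. Each test and each element of $\mathcal J$ costs $O(\tau)$ products. The total is $O(|\mathcal I|+\tau N+\tau|\mathcal J|)=O(T)$. □

### 3.3. The new point for linear programs.

Call a pair $(u,v)\in\mathbb R^n\times\mathbb R^n$ *good* if
$$u,v\ge\tfrac38\mathbf 1,\qquad uv\ge\tfrac{49}{64}\mathbf 1,\qquad u^Tv\le2.9\,n. \tag{9}$$
Moving each entry of a good pair by at most $0.003$ changes it by a relative amount of at most $0.008$. The perturbed pair is therefore at least $\frac13\mathbf 1$ and satisfies
$$uv\ge\tfrac34\mathbf 1,\qquad u^Tv\le3n. \tag{10}$$
In scaled variables, (10) defines $\mathcal N$ for the parameter $\frac34\mu$.

Put $\bar\Delta=\bar z-\omega$ and $p=GH\bar\Delta$. Under (H1), (2) and (M3) give
$$\|p-\Pi\bar\Delta\|\le12n\epsilon\le10^{-4}. \tag{11}$$

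**LEMMA 3.6.** *For (LP), let $\sigma=ds^+/\mu=\phi-\frac12H^T\bar\lambda$. There is a vector $\hat w$ such that $\|\hat w-w\|\le10^{-4}$ and $(\hat w,\sigma)$ is good.*

*Proof.* Let $\hat p=\Pi\bar\Delta$ under (H1), and $\hat p=p$ under (H2). Set $\hat w=\frac12(\phi+\bar z-\hat p)$. Then $H\hat w=H\phi$. By (7) and (11), $\|\hat w-w\|\le10^{-4}$ and $\|\hat p\|_\infty\le1/4$.

The optimality condition of (4) reads
$$\phi-H^T\lambda^t=\mathbf 1/z^t-\nabla\Psi_\rho(z^t),\qquad 0\le\nabla\Psi_\rho(z^t)\le\tfrac14\mathbf 1. \tag{12}$$
Average it over the accepted iterates. By the convexity of $1/z$ and by (1),
$$\sigma\ge\tfrac12\big(\tfrac34\mathbf 1+\mathbf 1/\bar z\big),\qquad\hat w\ge\tfrac12\big(\tfrac34\mathbf 1+\bar z\big).$$
Both vectors are at least $\frac38\mathbf 1$. By the Cauchy–Schwarz inequality, their product is at least $\frac14(\frac34+1)^2\mathbf 1=\frac{49}{64}\mathbf 1$.

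Since $\lambda^t\in Y$, we have $(\lambda^t)^TH\phi=(\lambda^t)^THz^t$. Multiplying (12) by $(z^t)^T$ thus gives $\phi^Tz^t-(\lambda^t)^TH\phi\le n$. This inequality is linear in $(z^t,\lambda^t)$, so it holds for the means. Hence
$$\hat w^T\sigma=\tfrac12\|\phi\|^2+\tfrac12\big(\phi^T\bar z-\bar\lambda^TH\phi\big)-\tfrac12\phi^T\hat p\le2n+\frac n2+\frac n4.\qquad□$$

### 3.4. The new point for complementarity problems.

For $\Delta=(u,v)$ put $q(\Delta)=u^Tv$. Monotonicity means that $q\ge0$ on $\ker H$. This quadratic term now enters the gap, and the master problem has to model it.

Define a symmetric matrix $F$ by
$$\Delta^TF\Delta=q\big((I-GH)\Delta\big)+2\epsilon\|\Delta\|^2.$$
This matrix is positive semidefinite. Under (H2), the vector $(I-GH)\Delta$ lies in $\ker H$. Under (H1), it is within $\epsilon\|\Delta\|$ of $(I-\Pi)\Delta\in\ker H$, and this changes $q$ by at most $2\epsilon\|\Delta\|^2$.

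We have $\|F\|\le f$, with $f=1$ under (H1) and $f=5\kappa^2$ under (H2). Applying $F$ takes $O(\tau)$ products. We choose the smallest $N$ that satisfies (3) and
$$N^3\ge200f\ell^2n. \tag{13}$$

Let $B=F^{1/2}$. For a subspace $U\subset\mathbb R^{2n}$, put
$$q_U(\Delta)=\|\Pi_{BU}B\Delta\|^2=\max_{g\in U}\ \big(2g^TF\Delta-g^TFg\big).$$
This is a convex lower bound on $\Delta^TF\Delta$, and it increases with $U$. It is known once $F$ has been applied to a spanning set of $U$, so $B$ is never computed.

With $z=(z',z'')$, the master problem is
$$\begin{aligned}
\min\ \ &\Phi(z):=\Psi_\rho(z)+\Psi_{\tau\rho}(z);\\
&z\ge0,\quad z'z''\ge\mathbf 1,\quad H(z-\omega)\perp Y,\quad\omega^Tz+q_U(z-\omega)\le5.1\,n.
\end{aligned} \tag{14}$$
We keep the same solution for as long as $Y$ and $U$ do not change. Starting from $U=\{0\}$ and $\mathcal I'=\emptyset$, we add two rules to the algorithm.

- Inside NEXT, if $z_i>\tau\rho$ for some $i\notin\mathcal I'$, add $i$ to $\mathcal I'$, add $e_i$ to $U$, and solve again. An iterate is recorded only when neither $\mathcal I$ nor $\mathcal I'$ has to grow.
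- Before each block, add $z-\omega$ to $U$, where $z$ is the most recent iterate. After each block $\mathcal B$, add $\sum_{t\in\mathcal B}(z^t-\omega)$ to $U$.

**LEMMA 3.7.** *The problems (14) have solutions and satisfy (M1)–(M4). The two additional rules use $O(T)$ products.*

*Proof.* We first recall why a central point exists. On $\omega+\ker H$ we have
$$q(z)=\omega^Tz-\|\phi\|^2+q(z-\omega)\ge\omega^Tz-\|\phi\|^2. \tag{15}$$
Hence $q(z)-\sum_i\log z_i$ attains its minimum over the positive part of this affine space, at a point $z^*=(x^*,s^*)$. By stationarity, $\mathbf 1-\mathbf 1/(x^*s^*)$ is orthogonal to $s^*u+x^*v$ for all $(u,v)\in\ker H$. Monotonicity makes the map $(u,v)\mapsto s^*u+x^*v$ injective on $\ker H$. It is then onto $\mathbb R^n$, since $\dim\ker H\ge n$. Thus $x^*s^*=\mathbf 1$.

Put $\Delta^*=z^*-\omega$. By (15), $\omega^Tz^*+q(\Delta^*)\le5n$, and so $\|\Delta^*\|\le9n$. As $H\Delta^*=0$, we get
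$$q_U(\Delta^*)\le q(\Delta^*)+2\epsilon\|\Delta^*\|^2\le q(\Delta^*)+0.1\,n.$$
Hence $z^*$ is always feasible in (14).

The feasible sets are compact, convex and decreasing, and they lie in $\{\|z\|_1\le5.1n\}$. With Lemma 3.1, this gives (M1)–(M3). Property (M4) follows from $\dim Y+\dim U\le3n$.

Finally, Lemma 3.3 **ii** with $\varrho=\tau\rho$ gives $|\mathcal I'|\le40N$, and Lemma 3.5 gives $O(N)$ blocks. Thus $F$ is applied $O(N)$ times. □

**LEMMA 3.8.** *For (LCP), the pair $w=(w',w'')$ is good.*

*Proof.* By convexity, $\bar z'\bar z''\ge\mathbf 1$. By (7), $w=\frac12(\omega+\bar z-p)\ge\frac12(\frac34\mathbf 1+\bar z)$. The first two conditions of (9) follow as in Lemma 3.6.

Let $U_t$ and $\mathcal I'_t$ be the values of $U$ and $\mathcal I'$ when $z^t$ is computed. Write
$$B(z^t-\omega)=b^t+g^t,\qquad b^t\in BU_t,\quad g^t\perp BU_t,$$
and put $g_{\mathcal B}=\sum_{t\in\mathcal B}g^t$. This vector is orthogonal to the space $BU$ as it stands at the start of $\mathcal B$. By the second rule, it belongs to $BU$ after $\mathcal B$. The vectors $g_{\mathcal B}$ are therefore pairwise orthogonal.

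Let $\mathcal B$ consist of $z^{j+1},\dots,z^{j+\tau}$, and let $t\in\mathcal B$. The space $U_t$ contains $z^j-\omega$ and all $e_i$ with $i\in\mathcal I'_t$. Outside $\mathcal I'_t$, both $z^t$ and $z^j$ are at most $\tau\rho$. Since $\|g^t\|$ is the distance from $B(z^t-\omega)$ to $BU_t$, Lemma 3.3 **i** gives
$$\|g^t\|^2\le f\,\big\|[z^t]_{\tau\rho}-[z^j]_{\tau\rho}\big\|^2\le8f\tau\rho\,\big(\Phi(z^{j+\tau})-\Phi(z^j)\big).$$
It follows that $\sum_{\mathcal B}\|g_{\mathcal B}\|^2\le40f\tau^3\rho n$.

Let $\bar b$ and $\bar g$ be the means over the accepted iterates. By orthogonality and (13),
$$\|\bar g\|^2\le\frac{40f\tau^3\rho n}{T^2}=\frac{40f\ell^2n^2}{N^3}\le\frac n5.$$
Averaging the last constraint of (14) gives $\omega^T\bar z+\|\bar b\|^2\le5.1n$. Moreover,
$$q(\bar\Delta-p)\le\|B\bar\Delta\|^2\le2\|\bar b\|^2+2\|\bar g\|^2.$$
Using $\|\omega\|_1\le4n$ and (7), we conclude that
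$$q(w)=\tfrac12\omega^T\bar z-\tfrac12\omega^Tp+\tfrac14q(\bar\Delta-p)\le2.55n+0.25n+0.1n=2.9n.\qquad□$$

### 3.5. Proof of Theorem 2.1 and Corollary 2.2.

*Correctness.* Under (H2) we have $Hw=H\omega=\bar h$. The new point is thus feasible, and it satisfies (10) by Lemma 3.6 or Lemma 3.8.

Under (H1), $\delta_0$-feasibility provides $\hat z$ with $H\hat z=\bar h$ and $\|\hat z-\omega\|\le\delta_0\|\omega\|\le3\cdot10^{-4}$. Put $\eta=\Pi(w-\hat z)$. Since $\Pi(w-\omega)=\frac12(\Pi\bar\Delta-p)$, inequality (11) gives $\|\eta\|\le4\cdot10^{-4}$.

We have $H(w-\eta)=\bar h$ and $z^+=w-G_\delta H\eta$. By (2),
$$\|z^+-w\|\le10^{-3},\qquad\|z^+-(w-\eta)\|\le\delta/3.$$
The first bound, with Lemma 3.6 or Lemma 3.8, gives (10) and $z^+\ge\frac13\mathbf 1$. The second bound then gives $\delta$-feasibility.

*Cost.* Put $X=\sqrt n\,\kappa^{3/4}\ell^{5/4}$ under (H1), and $X=\ell\sqrt{n\kappa}$ under (H2). If $X>n$, we read the matrix with $n$ products and run the algorithm on the stored copy.

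Assume now $X\le n$. By Lemmas 3.5 and 3.7, the cost is $O(T)$, plus $O(\kappa\log(1/\delta))$ for applying $G_\delta$ under (H1). Condition (3) contributes $O(\tau+\ell\sqrt{n\kappa}\,\tau^{1/4})=O(X)$ to $T$. For (LCP), condition (13) contributes
$$O\big(\tau(f\ell^2n)^{1/3}\big)=O\big(X^{4/3}n^{-1/3}\big)=O(X).$$
This proves Theorem 2.1.

*The corollary.* Part (i) follows by repeating the step, because $(3/4)^3<1/2$. For part (ii), we show that one factorization gives (H2) with $\kappa=1$.

For (LP), let $P$ be the inverse of the Cholesky factor of $AD^2A^T$. Then $HH^T=I$, and we take $G=H^T$.

For (LCP), write $\bar Q=QD$ and $\bar R=\mu RD^{-1}$. The reduced Newton matrix $\bar Q-\bar R$ is nonsingular by monotonicity. Let $P$ be its inverse, and put $K=P(\bar Q+\bar R)$. Then
$$H(u,v)=\tfrac12\big((u-v)+K(u+v)\big).$$
Monotonicity gives $\|u-v\|\le\|u+v\|$ on $\ker H$, which means that $\|K\|\le1$. Hence $\|H\|\le1$, and $Gr=(r,-r)$ is a right inverse of norm $\sqrt2$. □

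## 4. Randomly generated hard problems.

### 4.1. Preliminary results.

In this section $\Gamma=[g\ \ \Gamma_0]$ is a $t\times(t+1)$ matrix of independent standard normal entries, with first column $g$. Put $v=\Gamma_0^{-1}g$. The kernel of $\Gamma$ is spanned by $(1,-v)$, and $\xi^*$ denotes a unit vector in it. The matrix $E$ consists of the first $k$ columns of the $t\times t$ identity, where $1\le k\le t$.

**LEMMA 4.1.** *Suppose that an algorithm makes $\nu\le t$ adaptive products with $\Gamma$ or $\Gamma^T$, and returns $\xi$ with $\|\xi\|\le1$. Then*
$$\mathbb E\,(\xi^T\xi^*)^2\le\frac{\nu+1}{t+1-\nu}.$$

*Proof.* Fix the random bits of the algorithm, and regard its output as a last vector to be multiplied by $\Gamma$. Whenever the algorithm asks for $\Gamma u$, reveal $\Gamma^T\Gamma u$ as well.

Consider the moment before a query. Let $V$ be the span of the vectors already multiplied by $\Gamma$. Let $U$ be the span of $\Gamma V$ and of the vectors that the algorithm has multiplied by $\Gamma^T$. Then $j:=\dim U\le\nu$.

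The information revealed so far is $\Gamma\Pi_V$ and $\Pi_U\Gamma$. Each observation is linear in $\Gamma$ and is chosen as a function of the earlier ones. By induction, the block $\Pi_{U^\perp}\Gamma\Pi_{V^\perp}$ is conditionally a standard Gaussian map from $V^\perp$ to $U^\perp$. Since $\Gamma V\subset U$, this block equals $\Pi_{U^\perp}\Gamma$, and so it annihilates $\Pi_{V^\perp}\xi^*$.

The vector $\Pi_{V^\perp}\xi^*$ lies in the known space $Z=\Pi_{V^\perp}\ker(\Pi_U\Gamma)$. Almost surely, $\dim Z\le t+1-j$. If $\dim Z\le t-j$, the Gaussian block is almost surely injective on $Z$, and $\Pi_{V^\perp}\xi^*=0$. Otherwise its kernel in $Z$ is a uniformly distributed line.

In both cases, for every known unit vector $u\perp V$, the conditional mean of $(u^T\xi^*)^2$ is at most $1/(t+1-\nu)$. Apply this to the successive Gram–Schmidt vectors of the queries to $\Gamma$. There are at most $\nu+1$ of them, and their span contains $\xi$. □

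**LEMMA 4.2.** *There is an absolute constant $C\ge1$ such that the following hold together with probability at least $0.95$:*
$$\|\Gamma\|\le C\sqrt t,\qquad\sqrt t/C\le\|v\|\le C\sqrt t,\qquad\|\Gamma_0^{-1}E\|\le C\sqrt k, \tag{16}$$
*and, provided that $2\le k\le t/2$,*
$$\|y\|^2\le\frac{C^2t}{k^2}\big(\|\Gamma_0^Ty\|^2+k\|E^Ty\|^2\big)\quad\text{for all }y\in\mathbb R^t. \tag{17}$$

*Proof.* It suffices to make each of the four statements hold with probability $0.99$. The bound on $\|\Gamma\|$ is standard.

For a fixed vector $u$, the norm $\|\Gamma_0^{-1}u\|$ is distributed as $\|u\|/|\zeta|$, with $\zeta$ standard normal. To see this, rotate $u$ to a multiple of $e_1$. The number $1/\|\Gamma_0^{-1}e_1\|$ is the distance from the first row to the span of the others. Taking $u=g$ gives the bounds on $v$.

For the third bound we use a device from [15]. Let $\eta\in\mathbb R^k$ be an independent standard Gaussian vector. Given $\Gamma_0$, we have $\|\Gamma_0^{-1}E\eta\|\ge\frac12\|\Gamma_0^{-1}E\|$ with probability at least $1/2$. The third bound therefore fails with probability at most $2\Pr(\|\eta\|/|\zeta|>C\sqrt k/2)$, which is uniformly small for large $C$.

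For (17), split $\Gamma_0^T=[B_1\ \ B_2]$ and $y=(y',y'')$, with $y'=E^Ty$. Then
$$y''=B_2^\dagger\Gamma_0^Ty-B_2^\dagger B_1y'.$$
We use Propositions 10.1 and 10.2 of [9]. For the $t\times(t-k)$ Gaussian matrix $B_2$, with $k\ge2$ and $t-k\ge2$, and the independent $t\times k$ Gaussian matrix $B_1$, they give
$$\mathbb E\|B_2^\dagger\|\le\frac{e\sqrt t}k,\qquad\mathbb E\|B_2^\dagger\|_F^2=\frac{t-k}{k-1},\qquad\mathbb E\big[\|B_2^\dagger B_1\|\ \big|\ B_2\big]\le\sqrt k\,\|B_2^\dagger\|+\|B_2^\dagger\|_F.$$
By Markov's inequality, with probability $0.99$ we have $\|B_2^\dagger\|=O(\sqrt t/k)$ and $\|B_2^\dagger B_1\|=O(\sqrt{t/k})$. This implies (17). □

### 4.2. Proof of Theorem 2.3.

The constraints below ensure that the cost can be lowered substantially only by moving close to the direction $\xi^*$.

*The problems.* The variables are
$$x=(x^1,x^2,w,w',u,u_0)\in\mathbb R^{t+1}\times\mathbb R^{t+1}\times\mathbb R^k\times\mathbb R^k\times\mathbb R^{n'}\times\mathbb R,$$
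with $n'=n-2t-2k-3$. Put $\xi=x^1-x^2$, and call its first component $\xi_0$. Let $\theta=n/(100Ct)$ and $\gamma=\sqrt{n'}/\theta$. The equations $Ax=b$ are
$$\alpha\Gamma\xi+\beta E(w-\mathbf 1)=0, \tag{18}$$
$$\beta(w+w'-2\cdot\mathbf 1)=0, \tag{19}$$
$$(u_0-1)-\mathbf 1^T(u-\mathbf 1)/\sqrt{n'}-\gamma\xi_0=0. \tag{20}$$
The vector $b=A\mathbf 1$ does not depend on $\Gamma$. A product with $A$ or $A^T$ can be simulated by one product with $\Gamma$ or $\Gamma^T$.

Let $C_1$ be a large absolute constant and $c_1$ a small one. We argue on the event of Lemma 4.2.

*Parameters for part (i).* Take
$$j=\big\lfloor\min\{\kappa/C_1,\,n^{2/3}\}\big\rfloor,\quad k=\big\lfloor c_1\sqrt n\,j^{-1/4}\big\rfloor,\quad t=jk,\quad\alpha=\frac{2C\sqrt t}k,\quad\beta=\alpha\sqrt k.$$
For large $n$ and $\kappa$, we have $j\ge2$, $k\ge2$ and $t=\Omega(\min\{n,\sqrt n\,\kappa^{3/4}\})$.

Let $y=(y_1,y_2,y_3)$ correspond to (18)–(20). Retain the last $t$ columns of $x^1$ and the columns of $w$, $w'$ and $u_0$. This gives
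$$\begin{aligned}
\|A^Ty\|^2&\ge\alpha^2\|\Gamma_0^Ty_1\|^2+\beta^2\|E^Ty_1+y_2\|^2+\beta^2\|y_2\|^2+y_3^2\\
&\ge\tfrac{\alpha^2}3\big(\|\Gamma_0^Ty_1\|^2+k\|E^Ty_1\|^2\big)+\tfrac{\beta^2}3\|y_2\|^2+y_3^2\ \ge\ \|y\|^2,
\end{aligned}$$
by (17) and $\beta\ge2$. All singular values of $A$ are thus at least $1$.

*Parameters for part (ii).* Take
$$j=\big\lfloor\min\{\kappa/C_1,\,n\}\big\rfloor,\qquad k=t=\big\lfloor c_1\sqrt{nj}\big\rfloor,\qquad\alpha=j/\sqrt t,\qquad\beta=1,$$
and subtract (18) from (19). The columns of $w$, $w'$ and $u_0$ then form an identity matrix, which we place first. Again all singular values are at least $1$, and now $t=\Omega(\min\{n,\sqrt{n\kappa}\})$.

*Common properties.* In both cases $\alpha\sqrt t$, $\beta$ and $\gamma\le100Ct/\sqrt n$ are $O(j)$, uniformly in $c_1\le1$. Hence $\|A\|\le C_1j\le\kappa$ for a suitable $C_1$, and the problem belongs to the required class. In both cases we also have
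$$t\le c_1n,\qquad k\sqrt t\,\beta/\alpha\le c_1^2n. \tag{21}$$
In particular, $n'\ge0.99n$ when $c_1$ is small and $n$ is large.

*The optimal value.* Take $w=w'=\mathbf 1$, $u=0$ and $u_0=1$. Let $x^1$ and $x^2$ be the positive and negative parts of $\theta(1,-v)$. This point is feasible. Since $\|v\|_1\le Ct$,
$$\mathrm{opt}\le\theta(1+Ct)+2k+1\le0.03\,n.$$

*A successful output is close to the kernel.* Let $x$ satisfy (6), so that $\mathbf 1^Tx\le0.83n$. The singular values of $A$ are at least $1$, so there is $\hat x$ with $A\hat x=b$ and $\|\hat x-x\|\le1$. In particular, $\hat x\ge-\mathbf 1$.

Equation (19) then gives $\|\hat w-\mathbf 1\|\le2\sqrt k$. For large $n$, equation (20) gives
$$\frac{\hat\xi_0}\theta=1-\frac{\mathbf 1^T\hat u}{n'}+\frac{\hat u_0-1}{\sqrt{n'}}\ge1-\frac{0.83n+\sqrt n}{0.99n}-\frac2{\sqrt{n'}}\ge\frac1{10}.$$
The kernel vector $\tilde\xi=\hat\xi_0(1,-v)$ therefore satisfies
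$$\|\tilde\xi\|\ge\frac{\theta\sqrt t}{10C}=\frac n{1000C^2\sqrt t}.$$
By (18), $\hat\xi-\tilde\xi=\big(0,\,-(\beta/\alpha)\Gamma_0^{-1}E(\hat w-\mathbf 1)\big)$. Using (16) and (21), we get
$$\|\xi-\tilde\xi\|\le\sqrt2+\frac{2Ck\beta}\alpha\le\sqrt2+\frac{2Cc_1^2n}{\sqrt t}\le\frac12\|\tilde\xi\|,$$
when $c_1$ is small and $n$ is large. Hence $\xi\ne0$ and $(\xi^T\xi^*)^2\ge\frac34\|\xi\|^2$.

*Conclusion.* Suppose that $\nu\le t/4$. Run the algorithm on the random problem for at most $\nu$ products. Return $\xi/\|\xi\|$, or $0$ if this vector is undefined.

With probability at least $0.95\cdot\frac23>0.6$, the event of Lemma 4.2 holds and the algorithm succeeds. The expected squared inner product of the returned vector with $\xi^*$ is then greater than $0.45$. Lemma 4.1 bounds it by $(t/4+1)/(3t/4+1)$, which is less than $0.45$ for large $t$. This contradiction shows that $\nu>t/4$, and proves both parts. □
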